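\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,tikz}
\usetikzlibrary{shapes.geometric}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title[Separable effects under independent mechanisms]{An elementary proof that
independent mechanisms identify conditional separable effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Outcomes in randomized trials are often compared only among participants who
avoid a post-treatment event, such as death. Usually this comparison is not a
causal effect. Piccininni and Stensrud showed that it equals the conditional
separable effects when treatment and the unmeasured causes of the outcome bring
about the event through independent mechanisms. In this article, we give a
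simpler proof under the same assumptions. We write survival with a given outcome
as the intersection of two independent events, one for each component of
treatment, and cancel the probability of one of them. The proof starts from the
definition of the causal model and needs no auxiliary lemma, Bayes inversion or
d-separation. We also treat the survivor average causal effect and settings with
a measured post-treatment covariate.
\end{abstract}

\maketitle

\section{Introduction}

Investigators often have to restrict an analysis to individuals who did not
experience some event after treatment. Quality of life, for instance, is only
recorded in those who are alive. When the event depends on treatment and on other
causes of the outcome, the restriction can make the arms of a randomized trial
incomparable \cite{HHR,HR}.

Survivor average causal effects \cite{Robins,Rubin} and conditional separable
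effects \cite{CSE} are two estimands designed for such studies. Their
identification typically draws on data about the common causes of the event and
the outcome, or about proxies for these causes \cite{CSE,Park}. Piccininni and
Stensrud \cite{PS} found a model in which no such data are needed: the crude
contrast among survivors equals both conditional separable effects.

Two arguments for this result appear in \cite{PS}. The formal proof establishes a
multiplicative survival model, derives the distribution of the unmeasured causes
among survivors, and standardizes over that distribution. A shorter argument,
offered as intuition, uses blocked paths in a causal graph. Both have roots in
the analysis of independent causes of death by Hern\'an, Hern\'andez-D\'iaz and
Robins \cite{HHR}; see also \cite{HR,VR}.

Here we prove the result directly from the definition of the model. The idea is
to \emph{set} the treatment-related cause of death to zero instead of
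conditioning on its absence. The survivors in every arm are then seen to be an
independent subsample of one fixed group, and the sampling fraction cancels. The
identification results are those of \cite{PS}, and our contribution is the proof.
We number the assumptions and propositions as they do.

\section{Setup and notation}

Let $A\in\{0,1\}$ be a randomized treatment, $D\in\{0,1\}$ a post-treatment event
and $Y$ a real-valued outcome, which is given an arbitrary value when $D=1$. We
call individuals with $D=0$ survivors, and take $Y$ to have finite mean among
them. As in \cite{PS}, the unmeasured common causes $U$ of $D$ and $Y$ are
discrete.

Superscripts denote interventions. Randomization and consistency mean that the
variables observed in arm $A=i$ are distributed as their counterparts under the
intervention $a=i$. In particular, for $i\in\{0,1\}$ and Borel sets
$B\subseteq\R$,
\begin{equation}\label{eq:rand}
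\Pr(D=0,\,Y\in B\mid A=i)=\Pr(D^{a=i}=0,\,Y^{a=i}\in B).
\end{equation}

The causal assumptions are expressed through the Finest Fully Randomized Causally
Interpreted Structured Tree Graph (FFRCISTG) model of a directed acyclic graph
\cite{Robins,SWIG}. In this model each node $V$ has a counterfactual
$V(\mathrm{pa})$ for each value $\mathrm{pa}$ of its parents. The model is
defined by two properties.
\begin{itemize}
\item \emph{Substitution.} Under any intervention, a node $V$ that is not
intervened on equals $V(\cdot)$ evaluated at the values its parents take under
that intervention.
\item \emph{Independence.} For any one assignment of values to all nodes, the
variables $V(\mathrm{pa})$, with $\mathrm{pa}$ read from that assignment, are
mutually independent.
\end{itemize}
The second property involves a single assignment, so it is not a cross-world
assumption.

\section{Independent mechanisms}

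We borrow the running example of \cite{PS}, a trial of plastic surgery ($A$) with
quality of life ($Y$) as the outcome and death ($D$) as the post-treatment event.
Surgery can kill only through a reaction to the anesthetic, recorded by an
unmeasured indicator $D_A\in\{0,1\}$. Susceptibility to this reaction is
unrelated to the characteristics $U$ that influence other deaths and quality of
life.

\begin{assumption}\label{a:two}
The FFRCISTG model holds for the graph in which $A$ and $U$ have no parents,
$D_A$ has parent $A$, $D$ has parents $(D_A,U)$, and $Y$ has parents
$(A,D_A,D,U)$.
\end{assumption}

Assumption \ref{a:two} is only invoked in Appendix \ref{app:sace}; the main
result uses its four-arm version, given below. Next, both arms must contain
survivors.

\begin{assumption}\label{a:pos}
For $i\in\{0,1\}$, $\Pr(A=i)>0$ and $\Pr(D=0\mid A=i)>0$.
\end{assumption}

Finally, a fatal reaction is one kind of death.

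\begin{assumption}\label{a:det}
For $i\in\{0,1\}$, $D_A^{a=i}=1$ implies $D^{a=i}=1$.
\end{assumption}

\section{Causal effects}

Separable effects refer to interventions on components of treatment
\cite{RR,CSE}. In the example, $A_D$ is the harmful compound in the anesthetic
and $A_Y$ is the operation.

\begin{assumption}\label{a:dec}
Treatment has binary components $A_D$ and $A_Y$, both equal to $A$ in the observed
trial, and $V^{a_D=i,a_Y=i}=V^{a=i}$ for each variable $V$ and $i\in\{0,1\}$.
\end{assumption}

\begin{assumption}\label{a:four}
In a four-arm trial that randomizes $A_D$ and $A_Y$ independently, the FFRCISTG
model holds for the graph in Figure \ref{fig}(a).
\end{assumption}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,
  rv/.style={draw,ellipse,inner sep=2pt},fx/.style={draw,rectangle}]
\node at (-1.3,1.2) {(a)};
\node[rv] (AD) at (0,0) {$A_D$};
\node[rv,dashed] (DA) at (2.7,0) {$D_A$};
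\node[rv] (D) at (5.7,0) {$D$};
\node[rv] (Y) at (9,0) {$Y$};
\node[rv,dashed] (U) at (7.3,1.2) {$U$};
\node[rv] (AY) at (0,-1.3) {$A_Y$};
\draw[->] (AD)--(DA); \draw[->] (DA)--(D); \draw[->] (D)--(Y);
\draw[->] (U)--(D); \draw[->] (U)--(Y);
\draw[->] (DA) to[bend right=18] (Y);
\draw[->] (AY) to[bend right=18] (Y);
\begin{scope}[yshift=-3.8cm]
\node at (-1.3,1.2) {(b)};
\node[fx] (i) at (0,0) {$i$};
\node[rv,dashed] (DA2) at (1.9,0) {$D_A^{a_D=i}$};
\node[fx] (z) at (3.5,0) {$0$};
\node[rv] (D2) at (5.7,0) {$D^{d_A=0}$};
\node[rv] (Y2) at (9,0) {$Y^{a_Y=j,d_A=0}$};
\node[rv,dashed] (U2) at (7.3,1.2) {$U$};
\node[fx] (j) at (0,-1.3) {$j$};
\draw[->] (i)--(DA2); \draw[->] (z)--(D2); \draw[->] (D2)--(Y2);
\draw[->] (U2)--(D2); \draw[->] (U2)--(Y2);
\draw[->] (z) to[bend right=25] (Y2);
\draw[->] (j) to[bend right=20] (Y2);
\end{scope}
\end{tikzpicture}
\caption{(a) The four-arm trial of \cite{PS}; $D_A$ and $U$ are unmeasured.
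(b) Setting $A_D=i$, $A_Y=j$ and $D_A=0$, with nodes split as in \cite{SWIG},
breaks the graph into two pieces. Rectangles are set values. Panel (b) is an
illustration and is not used in the proof.}
\label{fig}
\end{figure}

Written out for this graph, substitution says that $D_A^{a_D=i}=D_A(i)$ and
\begin{equation}\label{eq:sub}
D^{a_D=i}=D\bigl(D_A(i),U\bigr),\qquad
Y^{a_D=i,a_Y=j}=Y\bigl(j,D_A(i),D^{a_D=i},U\bigr).
\end{equation}
The value of $A_Y$ plays no role for $D_A$ or $D$, so Assumption \ref{a:dec} gives
$D_A(i)=D_A^{a=i}$ and $D^{a_D=i}=D^{a=i}$. Independence, at the assignment
$(A_D,A_Y,D_A,D,U)=(i,j,0,0,u)$, says in particular that
\begin{equation}\label{eq:ind}
D_A(i),\quad U,\quad D(0,u),\quad Y(j,0,0,u)\quad\text{are mutually independent.}
\end{equation}

The target is the effect of the operation among those who survive when the
anesthetic component is held at $i$ \cite{CSE}.

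\begin{definition}
The conditional separable effect at $i\in\{0,1\}$ is
\[
CSE(i)=\E(Y^{a_D=i,a_Y=1}\mid D^{a_D=i}=0)-\E(Y^{a_D=i,a_Y=0}\mid D^{a_D=i}=0).
\]
\end{definition}

\section{Identification}

\begin{proposition}[Piccininni and Stensrud \cite{PS}]\label{p:main}
If Assumptions \ref{a:pos}--\ref{a:four} hold, then
\[
CSE(0)=CSE(1)=\E(Y\mid A=1,D=0)-\E(Y\mid A=0,D=0).
\]
\end{proposition}

The proof is in Appendix \ref{app:main}. To see why it works, think of the
patients who would survive if fatal reactions were eliminated, $D^{d_A=0}=0$.
This group is the same in all four arms. The survivors of an arm are those
members of the group who escape the reaction, and escaping it is independent of
the outcome a member would then have (Figure \ref{fig}(b)). Hence $A_D$ changes
the number of survivors but not the distribution of their outcomes. The proof
identifies this whole distribution, and shows that the crude contrast also equals
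\begin{equation}\label{eq:third}
\E(Y^{a_Y=1,d_A=0}-Y^{a_Y=0,d_A=0}\mid D^{d_A=0}=0).
\end{equation}

Appendices \ref{app:sace} and \ref{app:L} prove the other two propositions of
\cite{PS} by the same cancellation.

\subsection{Comparison with existing arguments}

The formal proof in \cite{PS} tracks the distribution of $U$ among survivors. One
lemma factorizes the probability of survival given $U$. A second uses Bayes' rule
to show that $U$ has the same distribution among the survivors of both arms.
These lemmas are carried over to the four-arm trial, and a further calculation
averages the conditional mean of the outcome over $U$. We never condition on $U$,
so none of these steps arises.

The sketch in \cite[Section 5]{PS} observes that conditioning on $D=0$ also fixes
$D_A=0$, which blocks the paths from $A_D$ to $Y$. It can be made rigorous. One
shows that the distribution in the four-arm trial is Markov with respect to
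Figure \ref{fig}(a), applies the soundness theorem for d-separation \cite{GVP} to
obtain $Y\indep A_D\mid A_Y,D_A,D$, and translates this statement back to
counterfactuals. Our proof does without the Markov property, the soundness
theorem and the translation. The only independence it needs is the unconditional
one in \eqref{eq:ind}, which is part of the definition of the model.

The ingredients have precedents. The use of the implication from $D=0$ to $D_A=0$
comes from \cite{HHR,PS}. Writing survival as the avoidance of independent causes
is familiar from noisy-OR models \cite{Pearl} and sufficient-cause models
\cite{VR}. It appears for a particular model in \cite[Appendix B]{PS}, and
counterfactuals indexed by $d_A$ appear in \cite[Appendix C]{PS}. The step that
shortens the proof is to put the outcome inside the event that is factorized.

\section{Conclusion}

Under independent mechanisms, the probability of surviving with a given outcome
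is a product of a factor that depends on $A_D$ and a factor that depends on $A_Y$
and the outcome. Conditioning on survival removes the first factor, and this is
all that identification requires. The argument relies on survival being an
intersection of two events. Death is the corresponding union, so no similar
conclusion follows among individuals with $D=1$. Whether the mechanisms are
independent in a given study remains a subject-matter question.

\appendix

\section{Proof of the main result}\label{app:main}

\begin{proof}[Proof of Proposition \ref{p:main}]
For $i,j\in\{0,1\}$ and a Borel set $B$, consider the events
\[
K_i=\{D_A(i)=0\},\qquad S_j(B)=\{D(0,U)=0,\ Y(j,0,0,U)\in B\}.
\]
By Assumptions \ref{a:det} and \ref{a:dec}, $D^{a_D=i}=0$ forces $D_A(i)=0$.
Substituting in \eqref{eq:sub} gives
\[
\{D^{a_D=i}=0,\ Y^{a_D=i,a_Y=j}\in B\}=K_i\cap S_j(B).
\]
By \eqref{eq:ind}, $K_i$ is independent of each of the disjoint events
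$S_j(B)\cap\{U=u\}$, hence of their union $S_j(B)$. Therefore
\begin{equation}\label{eq:prod}
\Pr(D^{a_D=i}=0,\ Y^{a_D=i,a_Y=j}\in B)=\Pr(K_i)\Pr(S_j(B)).
\end{equation}
For $B=\R$ the left side is $\Pr(D=0\mid A=i)$, which is positive by Assumption
\ref{a:pos}. Dividing \eqref{eq:prod} by this case,
\begin{equation}\label{eq:ratio}
\Pr(Y^{a_D=i,a_Y=j}\in B\mid D^{a_D=i}=0)=\frac{\Pr(S_j(B))}{\Pr(S_j(\R))}.
\end{equation}
The right side is free of $i$. At $i=j$ the left side is
$\Pr(Y\in B\mid A=j,D=0)$, by Assumption \ref{a:dec} and \eqref{eq:rand}. So
$\E(Y^{a_D=i,a_Y=j}\mid D^{a_D=i}=0)=\E(Y\mid A=j,D=0)$ for all $i$ and $j$.
Subtracting the case $j=0$ from the case $j=1$ proves the proposition.
\end{proof}

We add three remarks, none of which is needed for the proof. First, substitution
gives $S_j(B)=\{D^{d_A=0}=0,\ Y^{a_Y=j,d_A=0}\in B\}$, so \eqref{eq:ratio} also
yields the expression \eqref{eq:third}.

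Second, discreteness of $U$ served only to check that $K_i$ and $S_j(B)$ are
independent. In a structural equation model with independent errors this holds
for any $U$, since $K_i$ depends only on the error of $D_A$, and $S_j(B)$ only on
the other errors.

Third, some readers may prefer not to posit counterfactuals indexed by $D_A$, $D$
or $U$, and to assume only the factorization and modularity properties
\cite{SWIG} for interventions on $(A_D,A_Y)$. These properties state that the
counterfactual distribution is the product of the conditional distributions of
the nodes given their parents in the four-arm trial. As $D=0$ excludes $D_A=1$,
they give \eqref{eq:prod} with its two factors replaced by
$\Pr(D_A=0\mid A_D=i)$ and
\[
\sum_u\Pr(U=u)\Pr(D=0\mid D_A=0,U=u)\Pr(Y\in B\mid A_Y=j,D_A=0,D=0,U=u),
\]
where terms whose leading factors vanish are omitted. The sum is free of $i$, and
the proof ends in the same way.

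\section{Survivor average causal effect}\label{app:sace}

The survivor average causal effect is
$SACE=\E(Y^{a=1}-Y^{a=0}\mid D^{a=0}=D^{a=1}=0)$. In \cite{PS} it is identified
without a decomposition of treatment, under monotonicity and a cross-world
condition.

\begin{assumption}\label{a:mono}
$D_A^{a=0}\le D_A^{a=1}$.
\end{assumption}

\begin{assumption}\label{a:cross}
$Y^{a=0}$ and $D^{a=1}$ are independent given $U$ and $D^{a=0}=0$.
\end{assumption}

\begin{proposition}[\cite{PS}]\label{p:sace}
If Assumptions \ref{a:two}--\ref{a:det}, \ref{a:mono} and \ref{a:cross} hold, then
\[
SACE=\E(Y\mid A=1,D=0)-\E(Y\mid A=0,D=0).
\]
\end{proposition}

\begin{proof}
Let $K_i=\{D_A^{a=i}=0\}$ and $T_i=\{D^{a=i}=0\}$. Both have positive probability
by Assumptions \ref{a:pos} and \ref{a:det}. Substitution and Assumption
\ref{a:det} give $T_i=K_i\cap\{D(0,U)=0\}$. By Assumption \ref{a:mono},
$T_1\subseteq T_0$, so the $SACE$ conditions on $T_1$.

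By Assumption \ref{a:two}, $\Pr(T_i,U=u)=\Pr(K_i)\Pr(U=u,D(0,u)=0)$. Hence,
whenever it is defined, $\Pr(T_1\mid T_0,U=u)$ equals the constant
$c=\Pr(K_1)/\Pr(K_0)$. Assumption \ref{a:cross} then gives
\[
\Pr(T_1,\,Y^{a=0}\in B,\,U=u)=c\,\Pr(T_0,\,Y^{a=0}\in B,\,U=u).
\]
Sum over $u$ and divide by the case $B=\R$. This shows that $Y^{a=0}$ has the same
distribution given $T_1$ as given $T_0$. Thus
$SACE=\E(Y^{a=1}\mid T_1)-\E(Y^{a=0}\mid T_0)$, and \eqref{eq:rand} completes the
proof.
\end{proof}

\section{Identification with a post-treatment covariate}\label{app:L}

Now let $L$ be a measured discrete variable that may be affected by $A_D$.

\begin{assumption}\label{a:L}
In the four-arm trial, the FFRCISTG model holds for Figure \ref{fig}(a) with the
node $L$ and the edges $A_D\to L$, $L\to D_A$, $L\to D$ and $L\to Y$ added.
\end{assumption}

\begin{assumption}\label{a:posL}
Whenever $\Pr(D=0,L=l)>0$, also $\Pr(D=0,L=l\mid A=i)>0$ for both $i\in\{0,1\}$.
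\end{assumption}

\begin{proposition}[\cite{PS}]\label{p:L}
Let $m_j(l)=\E(Y\mid A=j,D=0,L=l)$. If Assumptions \ref{a:pos}--\ref{a:dec},
\ref{a:L} and \ref{a:posL} hold, then
\[
CSE(i)=\sum_l\{m_1(l)-m_0(l)\}\Pr(L=l\mid A=i,D=0).
\]
\end{proposition}

\begin{proof}
Fix $l$ with $\Pr(D=0,L=l)>0$. Writing the value of $L$ as the last argument of
each counterfactual, put
\[
K_i=\{L(i)=l,\ D_A(i,l)=0\},\qquad
S_j(B)=\{D(0,U,l)=0,\ Y(j,0,0,U,l)\in B\}.
\]
Substitution and Assumptions \ref{a:det} and \ref{a:dec} give
\[
\{L^{a_D=i}=l,\ D^{a_D=i}=0,\ Y^{a_D=i,a_Y=j}\in B\}=K_i\cap S_j(B).
\]
The variables $L(i)$, $D_A(i,l)$, $U$, $D(0,u,l)$ and $Y(j,0,0,u,l)$ belong to a
single assignment, so they are mutually independent. As in Appendix
\ref{app:main}, $K_i$ is therefore independent of $S_j(B)$. The case $B=\R$ has
positive probability for both values of $i$, by Assumption \ref{a:posL}. Dividing
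by it shows that the distribution of $Y^{a_D=i,a_Y=j}$ given $L^{a_D=i}=l$ and
$D^{a_D=i}=0$ is free of $i$. Its mean is $m_j(l)$, as we see by taking $i=j$ and
using Assumption \ref{a:dec} and randomization. For the same reasons,
\[
\Pr(L^{a_D=i}=l\mid D^{a_D=i}=0)=\Pr(L=l\mid A=i,D=0).
\]
Averaging $m_1(l)-m_0(l)$ with these weights gives the result.
\end{proof}

\end{document}
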